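# HANDOVER: An Asymptotically Optimal Radial Reconfiguration Algorithm for Square Grids with Random Sources and Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-loss radial reconfiguration with prescribed injections at many sources. In the worst case the problem admits no $n^{1-\varepsilon}$-approximation unless P = NP. We solve it asymptotically on the $n$-node square grid with unit resistances, when the injections are independent and uniformly bounded, have mean zero and unit variance, and share their total mismatch equally. In this model we prove that the optimal radial loss is $(\rho+o(1))\,n\ln n/(4\pi)$ with high probability, which is $\rho+o(1)$ times the loss of the fully meshed grid. The constant $\rho$ does not depend on the injection laws. It is the value of an explicit stochastic control problem and lies between $1.22$ and $1.64$. We give a deterministic polynomial-time algorithm, `HANDOVER`, whose loss is within a factor $1+o(1)$ of optimal and whose line currents are polylogarithmic, both with high probability. A computable lower bound certifies the vanishing gap. By contrast, every tree fixed in advance has expected loss of order at least $n^{3/2}$.

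## 1 Introduction

Distribution networks are built with loops and operated without them. Choosing which lines to open so as to minimize resistive loss is a classical problem [3], and distributed generation changes its nature. Sources and sinks are now intermixed, one tree may contain many generators, and injections of opposite signs cancel along a feeder. Vendrell Gallart, Bent and Kia [1] formulate this problem over polyforests and propose the greedy algorithm `FORWARD`. They leave its optimality gap open.

Two questions lie behind that one. Can any efficient method come close to the best radial configuration when sources are everywhere? And how much loss does radial operation itself cause? In the worst case, approximation within $n^{1-\varepsilon}$ is NP-hard even on planar networks [7]. We answer both questions to first order for random injections on the square grid, the benchmark topology of the approximation literature [5, 6].

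In this model the meshed currents grow without bound with the network size, and they use essentially every loop. A good forest has to spread equally large currents over almost all nodes, along parallel lines that never close a cycle. Our construction rests on one observation: current can pass from one tree to another without a connecting line, if nodes lying between them are handed over from one tree to the other.

The contributions, all for unit-resistance square grids under Assumption 1, are as follows.

- We prove that the ratio of optimal radial loss to meshed loss converges in probability to a universal constant $\rho$, which we characterize exactly.
- We give a polynomial-time algorithm that, with high probability, attains the optimum up to a factor $1+o(1)$ and respects any line capacities of at least $(\ln n)^5$.
- We show that a convex lower bound is asymptotically exact, so the gap can be certified on the instance at hand.
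- We show that the optimum reshapes the meshed current pattern. Keeping that pattern corresponds to the constant $1+2/\pi$, and $\rho$ is strictly smaller.

The results are asymptotic. The length scales of the algorithm are chosen for the proof, and we make no claim about networks of practical size.

*Related work*: The problem is strongly NP-hard already with one source [4]. For grids with one corner source and uniform demands and resistances, Gupta et al. [5] obtain the ratio $2+o(1)$, which Ito et al. [6] improve to $9/8+o(1)$. For arbitrarily many sources, Wallisch et al. [7] give an $(n-1)$-approximation and the hardness result above. Our lower bound charges edges to nodes, as their single-source relaxation does. Greedy bounds covering `FORWARD` are studied in [2]. We know of no earlier constant-factor guarantee for the random model treated here.

Meshed losses under random injections are governed by the Kirchhoff index [8]. Their logarithmic growth in the plane is the phenomenon behind the Ajtai–Komlós–Tusnády matching theorem [9] and its sharp quadratic form [10, 11]. The scale-by-scale analysis of Section 5 belongs to that circle of ideas, although matching has no acyclicity constraint. Control problems with a determinant constraint go back to Gaveau [12]. Our last rounding step uses face potentials [13] with greedy error cancellation, as in ring loading [14] and planar unsplittable flow [15].

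## 2 Problem Setting

The network $\mathcal G=(\mathcal V,\mathcal E)$ is the grid whose $n=L^2$ nodes are the centres of the unit squares of $\Omega=[0,L]^2$. Each edge $e$ is oriented rightward or upward and has unit direction vector $\hat e$. Node $v$ has injection $p_v$, positive at sources and negative at sinks, with $\sum_v p_v=0$.

**Definition 1** *(Radial flow).* A *flow* is a vector $x\in\mathbb R^{\mathcal E}$ whose net outflow at each node $v$ is $p_v$. It is *radial* if the edges with $x_e\neq0$ form a forest. □

Orienting these edges along the current gives the polyforest of [1]. With unit resistances, the problem and its meshed counterpart are

$$
\mathrm{OPT}=\min_{x\text{ radial}}\ \sum_e x_e^2,\qquad \mathrm{MESH}=\min_{x\text{ a flow}}\ \sum_e x_e^2. \tag{1}
$$

Capacity constraints $|x_e|\le\bar x_e$ are addressed in Theorem 1(b).

**Assumption 1** *(Random sources and sinks).* The variables $\xi_v$ are independent, with $\mathbb E\xi_v=0$, $\mathbb E\xi_v^2=1$ and $|\xi_v|\le M$ for a constant $M$. The injections are $p_v=\xi_v-\bar\xi$, where $\bar\xi=n^{-1}\sum_v\xi_v$. □

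The laws may differ from node to node, and the algorithm does not need to know them.

## 3 Notations

- $\lambda=\ln L$ and $\sigma^2=\lambda/(4\pi)$, so that $2\sigma^2n=n\ln n/(4\pi)$.
- $p(A)=\sum_{v\in A}p_v$ and $p^\pm(A)=\sum_{v\in A}\max(\pm p_v,0)$.
- $\partial_e\varphi=\varphi_v-\varphi_u$ for an edge $e=(u\to v)$ and a potential $\varphi\in\mathbb R^{\mathcal V}$.
- $|\cdot|$ is the Euclidean norm of a vector or matrix, or the cardinality of a set.
- *W.h.p.* means with probability tending to one as $L\to\infty$.

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $M$ and on the policy of Section 5 when one is fixed. Throughout, $L$ is sufficiently large. We use Hoeffding's inequality, mostly in the form

$$
\Pr\Big(\Big|\sum_v\alpha_v\xi_v\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2M^2\sum_v\alpha_v^2}\Big). \tag{2}
$$

## 4 Lower bounds and objective statement

We first record what happens without reconfiguration.

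**Lemma 1** *(Loss of a fixed tree).* Under Assumption 1, the flow on any spanning tree chosen independently of the injections has expected loss at least $(n^{3/2}-n^{1/2})/3$.

*Proof.* A tree edge that cuts off a set $A$ has $\mathbb Ex_e^2=|A|(n-|A|)/n$. The expected loss is therefore $1/n$ times the sum of the tree distances over all unordered pairs of nodes. Tree distances dominate grid distances, whose sum is $L^3(L^2-1)/3$. □

The next bound holds for every injection vector. Define

$$
\mathrm{LB}=\sup_\varphi\Big\{-2\sum_vp_v\varphi_v-\sum_v\max_{e\ni v}(\partial_e\varphi)^2\Big\}. \tag{3}
$$

**Lemma 2** *(Certificate).* $\mathrm{LB}\le\mathrm{OPT}$.

*Proof.* Every flow satisfies

$$
\sum_ex_e\,\partial_e\varphi=-\sum_vp_v\varphi_v. \tag{4}
$$

For a radial flow, sum the inequality $x_e^2\ge2x_e\partial_e\varphi-(\partial_e\varphi)^2$ over the supporting forest. Root each tree and charge each edge to its child end. No node is charged twice, which gives the claim. □

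Let $W$ be a standard planar Brownian motion on $[0,1]$. Let $\mathcal H$ be the Hilbert space of $2\times2$ matrix processes $S$ that are progressively measurable for its filtration and satisfy $\mathbb E\int_0^1|S_t|^2dt<\infty$. Define

$$
\rho=\frac12\inf\Big\{\mathbb E\Big\|\int_0^1S_t\,dW_t\Big\|_1^2:\ S\in\mathcal H,\ \det S_t\ge1\Big\}. \tag{5}
$$

**Theorem 1** *(Price of radiality and asymptotic optimality).* Consider problem (1) under Assumption 1, and let $\mathrm{ALG}$ be the loss of the radial flow returned by `HANDOVER`.

(a) In probability,

$$
\frac{\mathrm{MESH}}{n\ln n}\to\frac1{4\pi},\qquad\text{and each of}\quad \frac{\mathrm{LB}}{n\ln n},\ \ \frac{\mathrm{OPT}}{n\ln n},\ \ \frac{\mathrm{ALG}}{n\ln n}\quad\text{tends to}\quad\frac{\rho}{4\pi}.
$$

(b) W.h.p. every current in the returned flow has magnitude at most $(\ln n)^5$. Hence, if all capacities are at least $(\ln n)^5$, the flow is w.h.p. feasible and asymptotically optimal for the capacitated problem.

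(c) The constant satisfies $2\pi/(\pi+2)\le\rho<1+2/\pi$. □

Formula (5) can be read as follows. A forest has at most one edge per node, so carrying a mean current $J\in\mathbb R^2$ costs at least $\|J\|_1^2$ per node, against $|J|^2$ in the mesh. The current at a point accumulates over the length scales $L^{1-t}$, $0\le t\le1$. At each scale the routing can shrink the new contribution in one direction, at the price of enlarging it in another. The determinant constraint expresses this trade-off.

The Bellman equation associated with (5) is the parabolic Monge–Ampère equation $\partial_tV=\sqrt{\det D^2V}$ with $V(0,\cdot)=\|\cdot\|_1^2$. The proofs do not use it.

## 5 Multiscale decomposition of the current

This section ignores radiality. It constructs a flow and a potential whose local statistics match a nearly optimal control in (5).

**Definition 2** *(Policy).* Let $G_1,\dots,G_q$ be independent $\mathcal N(0,I/q)$ vectors in $\mathbb R^2$. A *policy* consists of a vector $P_0$ and, for each $k\le q$, a scalar $c_k$ and a symmetric positive definite matrix $S_k$ of determinant one. The pair $(S_k,c_k)$ is a function of $G_1,\dots,G_{k-1}$ that takes finitely many values and is continuous almost everywhere. The *outcome* of the policy is

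$$
X=\sum_kS_kG_k,\qquad P=P_0+\sum_kc_kS_k^{-1}G_k. \qquad\square
$$

**Lemma 3** *(Duality for the control problem).* For every $\varepsilon>0$ there is a policy with

$$
\mathbb E\|X\|_1^2\le2\rho+\varepsilon,\qquad \mathbb E\big[2X\cdot P-\|P\|_\infty^2\big]\ge2\rho-\varepsilon .
$$

Moreover, $2\pi/(\pi+2)\le\rho<1+2/\pi$. □

**Lemma 4** *(Realizing a policy on the grid).* Fix a policy with outcome $(X,P)$. Under Assumption 1 there are a random flow $x$, a random potential $\varphi$, and random vectors $X(z),P(z)$ for $z\in\mathcal V$, with the following properties.

(i) For every edge $e$, and every parallel edge $e'$ at distance $d$ from it,

$$
\Pr(|x_e|>t)\le Ce^{-ct^2/\lambda},\qquad \Pr(|x_e-x_{e'}|>t)\le Ce^{-ct^2/\ln(2+d)} .
$$

(ii) The vectors approximate the flow and the potential gradient:

$$
\sum_z\sum_{e\ni z}\mathbb E\Big[(x_e-\sigma X(z)\cdot\hat e)^2+(\partial_e\varphi-\sigma P(z)\cdot\hat e)^2\Big]=o(n\lambda).
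$$

(iii) The vectors have uniformly bounded fourth moments. For every continuous $f$ of at most quadratic growth, $n^{-1}\sum_zf(X(z),P(z))\to\mathbb Ef(X,P)$ in probability. □

Both proofs are in Appendix A. Policies appear only in the analysis, and the algorithm never computes one.

## 6 Algorithm Design for a Near-Optimal Radial Distribution

`HANDOVER` uses the integers

$$
g=\lceil\lambda^{1/13}\rceil,\qquad w=(g+1)g^8,\qquad h=g^{10}+2w,\qquad R=h^3 .
$$

Thus $h\sim g^{10}$, $R\sim g^{30}$ and $g^2h=o(\lambda)$. Divide $\Omega$ into rectangular *districts*. All are $R\times R$, except that those in the last row or column may have sides in $[R,2R)$.

**Algorithm 1** `HANDOVER`

**Require:** grid $\mathcal G$, injections $p$

1. **Relaxer** finds a meshed flow that is nearly constant on most districts.
2. **Layout** divides the grid into regions and places a fence between adjacent regions.
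3. **Aligner** gives most regions one entry side and one exit side, and selects a tree for each region.
4. **Transfer** moves current between the trees by sharing the injections of fence nodes.
5. **Loop-Breaker** removes the remaining cycles and returns a radial flow.

If a step cannot be carried out, the algorithm returns the flow on an arbitrary spanning tree.

### 6.1 Relaxer

The variables are a flow $x$ and, for each district $Q$, a vector $J_Q\in\mathbb R^2$ and a slack $s_Q\ge0$. Relaxer solves

$$
\begin{aligned}
\mathrm{QP}=\min\ &\sum_Q|Q|\,\|J_Q\|_1^2\quad\text{subject to}\\
&|x_e|\le g^{26}\quad\text{for all }e,\\
&\|J_Q\|_1\le g^7+s_Q\quad\text{for all }Q,\\
&|x_e-J_Q\cdot\hat e|\le g+s_Q\quad\text{whenever }e\text{ has an end in }Q,\\
&\textstyle\sum_Qs_Q\le n/R^6 .
\end{aligned}\tag{6}
$$

### 6.2 Layout

*Fences.* A fence of type $(\gamma,l)$ is a rectangle of $(\gamma+1)l$ columns, placed symmetrically across a vertical boundary. Its rows are grouped into bands of $\gamma$ rows. Row $r$ of a band is divided as follows.

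- Its first $rl$ nodes form a *left line*.
- If $1<r<\gamma$, its next $l$ nodes form a *buffer*.
- Its remaining nodes form a *right line*.

Each buffer node in row $r$ is adjacent to the right line of row $r-1$ and to the left line of row $r+1$. We attach it as a leaf to that right line, and we call its edge to that left line its *tie*. Each line meets at most one buffer in this way, and it is *active* if it meets one. In each band, exactly two lines on each side are inactive. Fences across horizontal boundaries are obtained by exchanging the coordinates.

A *small* fence has type $(g,2g^8)$ and $g^9$ bands, so it measures $2w\times g^{10}$. A *large* fence has type $(3,l')$ and $l'$ bands, where $l'=\lfloor R/20\rfloor$. A buffer $Z$ is *rich* if both $p^+(Z)$ and $p^-(Z)$ are at least $|Z|/\sqrt g$.

*Regions and territories.* Districts are classified below as regular or irregular. A regular district is cut into $h\times h$ *cells*. The *regions* are these cells and the irregular districts. A small fence is centred on every side of every cell, and a large fence on every side shared by two irregular districts. These fences are pairwise disjoint.

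The *territory* $\tilde U$ of a region $U$ agrees with $U$ outside the fences. Within a fence, the left lines belong to the left region, and the right lines and buffers belong to the right region. Every line reaches the end of the fence on its own side, so each territory is connected even without its buffer nodes.

*Templates.* The *hub* of a cell is its central $g^{10}\times g^{10}$ square. For each ordered pair of distinct sides, called entry and exit, we define a spanning tree of the cell's territory.

- The *spine* is the entry side of the hub. The root is one of its ends.
- From each spine node a *track* runs to the exit side. The tracks are parallel straight paths if the two sides are opposite, and nested L-shaped paths otherwise. In both cases they partition the hub.
- Each fence line is a path, attached at its end to the adjacent hub node. Buffer nodes are attached as leaves, as described above.
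- Each of the four $w\times w$ corners of the cell gets a comb-shaped tree, attached by one edge to a fence node adjacent to the hub.

These twelve *templates* have depth $O(h)$ and do not depend on $p$.

*Regular districts.* A district $Q$ is regular if it passes three tests, applied to the cells, small fences and templates that it would receive.

- **(R1)** $Q$ does not touch $\partial\Omega$, and $s_Q\le1$.
- **(R2)** All buffers in these fences are rich.
- **(R3)** $|p(A)|\le g\sqrt{|A|}$ whenever $A$ consists of a node and all its descendants in a template, or $A$ equals $D\cap U$ or $D\cap\tilde U$ for a cell $U$ and one of its fences $D$.

### 6.3 Aligner

For adjacent regions, let $y(U,U')$ be the total current of $x$ from $U$ to $U'$. Then

$$
\sum_{U'}y(U,U')=p(U). \tag{7}
$$

Consider a regular district $Q$ and put $Y=h\|J_Q\|_1$. A function on the cell corners induces a current across each cell side, namely its value at the left end minus its value at the right end, as seen in the direction of crossing. Induced currents have zero net outflow from every cell.

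The linear function $\Psi(z)=J_{Q,1}z_2-J_{Q,2}z_1$ induces the currents $hJ_Q\cdot\hat e$. By (6) and (R1), these are within $O(gh)$ of $y$. If $Y>0$, let $\Psi'=Y\lfloor\Psi/Y\rfloor$ at the corners interior to $Q$, and let $\Psi'=\Psi$ on $\partial Q$. If $Y=0$, let $\Psi'=\Psi$. Aligner adds to $y$ the currents induced by $\Psi'-\Psi$. This preserves (7) and changes nothing across $\partial Q$. Afterwards every cell side satisfies

$$
|y|\le2Y+O(gh). \tag{8}
$$

Call a cell *inner* if it does not touch $\partial Q$. On the corners of a cell, $\Psi$ increases monotonically along both routes from one corner to the opposite corner, by exactly $Y$ in total. For an inner cell with $Y>0$, the function $\Psi'$ therefore jumps exactly once on each route. Consequently:

> **(A)** Up to errors $O(gh)$, an inner cell receives $Y$ through one side, sends $Y$ through another, and exchanges nothing through the other two.

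Aligner selects the template with this entry and exit. For the other cells, and when $Y=0$, it selects any template. For an irregular district it selects any spanning tree of the territory in which the buffer nodes are leaves attached as prescribed.

### 6.4 Transfer

For the fence $D$ between $U$ and $U'$, put

$$
\tilde y(U,U')=y(U,U')+p(D\cap\tilde U)-p(D\cap U).
$$

This quantity is antisymmetric, and (7) gives $\sum_{U'}\tilde y(U,U')=p(\tilde U)$.

Let $U$ be the region that owns the buffers of $D$, and let $m$ be their number. Each buffer $Z$ has to carry the current $\iota=\tilde y(U,U')/m$. If $\iota\ge0$, each source $v\in Z$ sends $\theta_vp_v$ over its tie, where $\theta_v=\iota/p^+(Z)$. If $\iota<0$, the sinks do so, with $\theta_v=|\iota|/p^-(Z)$. All other nodes of $Z$ have $\theta_v=0$. The step succeeds if every $\theta_v$ lies in $[0,1]$.

The net tie outflow of each territory now equals its total injection. The currents on its tree are therefore uniquely determined. Together with the tie currents they form a flow $x'$.

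### 6.5 Loop-Breaker

Let $H$ be the plane graph formed by the selected trees and the ties. Every cycle of $H$ contains a tie, and hence a buffer node. A buffer node $v$ has degree two in $H$, with outflows $\theta_vp_v$ and $(1-\theta_v)p_v$.

Form an auxiliary graph on the faces of $H$, in which each buffer node links the faces on its two sides. Take a rooted spanning tree of this graph. Loop-Breaker assigns a value $\psi$ to each face and adds the circulation $\psi(\text{left face})-\psi(\text{right face})$ to each edge of $H$.

Set $\psi=0$ at the root and proceed outward. At the link through $v$, the circulation changes the two outflows to $\theta_vp_v+\delta$ and $(1-\theta_v)p_v-\delta$. Here $\delta$ equals $\psi(\text{child})-\psi(\text{parent})$, up to a fixed sign. Each of the values

$$
\delta=-\theta_vp_v,\qquad\delta=(1-\theta_v)p_v \tag{9}
$$

empties one of the two edges. One value is nonpositive and the other is nonnegative. Loop-Breaker chooses one for which the increment of $\psi$ has sign weakly opposite to that of $\psi(\text{parent})$.

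## 7 Feasibility and Optimality Analysis of HANDOVER

### 7.1 Feasibility

**Lemma 5** *(Loop-Breaker is exact).* If Transfer succeeds, Loop-Breaker returns a radial flow $x''$ with $|x''_e-x'_e|\le4M$ on every edge.

*Proof.* Suppose the auxiliary graph were disconnected. The edges separating the faces of one component from the other faces form a nonempty subgraph with all degrees even, so they contain a cycle. A buffer node on that cycle links the component to a face outside it, a contradiction. Hence the spanning tree exists.

The values in (9) have magnitude at most $|p_v|\le2M$. By induction, the sign rule keeps $|\psi|\le2M$. This gives the bound on the change, and adding a circulation preserves the injections.

Every cycle of $H$ has faces both inside and outside it, so some link of the spanning tree crosses it. The cycle then contains both edges of the corresponding buffer node, and one of them has been emptied. Thus $x''$ is radial. □

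**Lemma 6** *(Transfer succeeds).* W.h.p., the following hold for every feasible solution of (6). There are $O(n/R^6)$ irregular districts, Transfer succeeds, and $|x'_e|=O(R^2)$ for all $e$.

*Proof.* W.h.p. $|\bar\xi|\le\lambda/L$. On any set of $O(R^2)$ nodes, sums of $p$ or $p^\pm$ then differ by at most one from the corresponding sums for $\xi$.

We have $\mathbb E\xi_v^\pm=\frac12\mathbb E|\xi_v|\ge1/(2M)$. By Hoeffding's inequality, a given buffer $Z$ fails to be rich on the above event with probability at most $2e^{-c|Z|}$. By (2), a given condition in (R3) fails with probability at most $2e^{-cg^2}$. Each district involves $g^{O(1)}$ conditions. Markov's inequality now shows that w.h.p. at most $n/R^6$ districts fail (R2) or (R3). By (6), at most $n/R^6+O(L)$ districts fail (R1).

Consider next all possible positions of large fences. Since $l'\ge\lambda^2$, a union bound shows that w.h.p. all their buffers are rich. By (2), w.h.p. all their sets $D\cap U$ and $D\cap\tilde U$ have total injection $O(\lambda R)$.

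In a small fence, (R3) gives $\tilde y=y+O(gh)$, and $m\sim h$. By (6), (R1) and (8), $|\iota|=O(g^7)$, whereas a rich buffer can carry $2g^{7.5}$. In a large fence, $|\tilde y|\le2Rg^{26}+O(\lambda R)$. Hence $|\iota|=O(g^{26})$, whereas a rich buffer can carry $l'/\sqrt g\ge cg^{29.5}$. So Transfer succeeds.

Finally, each current is bounded by a constant times the sum of $|p_v|$ over one territory and its fences. That sum is $O(R^2)$. □

### 7.2 Optimality

**Lemma 7** *(Rounding loses nothing to first order).* W.h.p., if (6) is feasible, then $\mathrm{ALG}\le(1+o(1))\,\mathrm{QP}+o(n\lambda)$.

*Proof.* Work on the event of Lemma 6, and consider a cell $U$ of a regular district $Q$. Let $A_e$ be the set of nodes below the template edge $e$. The current on $e$ toward the root is $p(A_e)$ minus the tie outflow from $A_e$.

By (R3), the first term has squared norm

$$
\sum_ep(A_e)^2\le g^2\sum_e|A_e|=g^2\sum_v\operatorname{depth}(v)=O(g^2h^3).
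$$

All ties of one fence carry current in the same direction. The second term is therefore the flow $\sum_D\tilde y_Df_D$, where $D$ ranges over the four fences and $\tilde y_D$ is the outflow through $D$. Here $f_D$ is a convex combination of unit flows along tree paths from the root, and it delivers $1/m$ to the ties of each buffer. In particular, $|f_D|^2=O(h)$.

Suppose that $U$ is inner. By (A) and (R3), the second term differs from $Y(f_{\rm exit}-f_{\rm entry})$ by a vector of squared norm $O(g^2h^3)$. The flow $Y(f_{\rm exit}-f_{\rm entry})$ has magnitude at most $Y/m$ on every edge off the spine, because such an edge serves at most one active entry or exit line. On the spine its magnitude is at most $2Y/m$. Indeed, along any initial part of the spine, the numbers of active entry lines and active exit lines differ by at most two.

Since $|\tilde U|\sim h^2$ and $m\sim h$, the squared norm of this flow is at most $(1+o(1))h^2\|J_Q\|_1^2$. We also have $g^2h^3=o(h^2\lambda)$. By the triangle inequality, the loss on the tree is at most

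$$
(1+o(1))\,h^2\|J_Q\|_1^2+o(h^2\lambda).
$$

For a cell that is not inner, (8) gives loss $O(h^3(\|J_Q\|_1^2+g^2))$. A district has at most $4h^2$ such cells, and $|Q|=h^6$. Hence the trees of a regular district have total loss at most $(1+o(1))|Q|\,\|J_Q\|_1^2+o(|Q|\lambda)$, uniformly in $Q$.

By Lemma 6, each irregular district costs $O(R^6)$, and together they cost $O(n)$. The ties also cost $O(n)$. Finally, Lemma 5 gives $|x''|\le|x'|+O(\sqrt n)$. □

**Proof of Theorem 1.** Part (c) is contained in Lemma 3. Fix $\varepsilon>0$, take the policy of Lemma 3, and let $x$ and $\varphi$ be given by Lemma 4. By property (ii) and the Markov and Cauchy–Schwarz inequalities, we may replace $x_e$ and $\partial_e\varphi$ by their approximations in the quadratic sums below. The error is $o(n\lambda)$ in probability, as is the contribution of the $O(L)$ boundary nodes.

*Lower bound.* Insert $\varphi$ in (3) and apply (4) to $x$. By property (iii), w.h.p.

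$$
\frac{\mathrm{LB}}{\sigma^2n}\ \ge\ \frac1n\sum_z\big(2X(z)\cdot P(z)-\|P(z)\|_\infty^2\big)-o(1)\ \ge\ 2\rho-2\varepsilon .
$$

*Upper bound.* In each district $Q$, fix one horizontal and one vertical edge, and let $J_Q$ consist of the values of $x$ on them. Let $s_Q\ge0$ be the least slack satisfying the constraints of (6) for $Q$.

By property (i), w.h.p. $|x_e|\le g^{26}$ for all $e$, and then $s_Q\le2g^{26}$. The same property gives

$$
\Pr(s_Q>0)\le Ce^{-cg^{14}/\lambda}+CR^2e^{-cg^2/\ln R}=O(e^{-cg}).
$$

By Markov's inequality, w.h.p. $\sum_Qs_Q\le n/R^6$, so this point is feasible for (6).

Let $Q(z)$ be the district containing $z$. Since $\ln R=o(\lambda)$, properties (i) and (ii) give $\sum_z\mathbb E|J_{Q(z)}-\sigma X(z)|^2=o(n\lambda)$. By property (iii), w.h.p. $\mathrm{QP}\le(2\rho+2\varepsilon)\sigma^2n$.

Lemmas 2 and 7 now show that w.h.p.

$$
(2\rho-2\varepsilon)\,\sigma^2n\le\mathrm{LB}\le\mathrm{OPT}\le\mathrm{ALG}\le(2\rho+3\varepsilon)\,\sigma^2n .
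$$

As $\varepsilon$ is arbitrary, the three radial limits in (a) follow.

*Meshed loss.* Apply Lemma 4 with $q=1$, $S_1=I$, $c_1=1$ and $P_0=0$, so that $X=P=G_1$. By (4),

$$
2\sum_ex_e\partial_e\varphi-\sum_e(\partial_e\varphi)^2\le\mathrm{MESH}\le\sum_ex_e^2 .
$$

Both outer expressions equal $(2+o(1))\sigma^2n$ in probability. This completes (a).

For (b), Lemmas 5 and 6 bound all currents by $O(R^2)=O(\lambda^{60/13})$, which is eventually below $(\ln n)^5$. □

## 8 Complexity

For rational injections, the steps have the following costs.

- **Relaxer:** with auxiliary variables for the absolute values, (6) is a linearly constrained convex quadratic program of size $O(n)$. Such programs can be solved exactly in polynomial time [16].
- **Layout, Aligner and Transfer:** these compute sums over fences and subtrees, using $O(n)$ arithmetic operations.
- **Loop-Breaker:** this traverses the faces of a plane graph once, using $O(n)$ operations.

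The certificate (3) is also a convex quadratic program. It maximizes $-2\sum_vp_v\varphi_v-\sum_v\tau_v^2$ subject to $|\partial_e\varphi|\le\tau_v$ for all $e\ni v$. Thus $\mathrm{ALG}/\mathrm{LB}$ is a polynomial-time upper bound on the approximation ratio of each instance. Under Assumption 1 it tends to one in probability.

## 9 Demonstration Example

Consider a buffer with injections $(2,-1,1,-2,2,-2)$ that has to carry current $4$ from its right line to its left line. Connect the two generators of size $2$ to the left line, and the other four nodes to the right line. The left line receives $4$ and the right line supplies $4$, exactly as if a wire joined them, yet no cycle can pass through the buffer. Transfer makes such assignments fractionally. Loop-Breaker then rounds enough of them to open every cycle, without letting the errors accumulate.

To illustrate Theorem 1, fix $\alpha\in(0,1)$ and $d>0$. Before balancing, let each node independently be a generator of output $d(1-\alpha)/\alpha$ with probability $\alpha$, and a load of size $d$ otherwise. After rescaling, Assumption 1 holds, so w.h.p.

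$$
\mathrm{OPT}=(\rho+o(1))\,d^2\,\frac{1-\alpha}{\alpha}\cdot\frac{n\ln n}{4\pi}.
$$

For every fixed density of generators, optimal radial operation thus adds the same limiting fraction to the meshed loss, between 22% and 64%. By Lemma 1, a fixed tree is worse in expectation by a factor of order at least $\sqrt n/\ln n$.

## 10 Conclusions

On unit-resistance square grids with the random injections of Assumption 1, multi-source radial reconfiguration can be solved in polynomial time with a vanishing and certifiable optimality gap. The price of radiality converges to the universal constant (5). Intermixed sources and sinks make this possible, because they let trees exchange large currents without being connected.

We have not found a closed form for $\rho$. Other open directions are useful finite-size bounds, unequal resistances, and topologies other than the square grid.

## Appendix A: Proofs

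### Proof of Lemma 3

Write $X^S=\int_0^1S\,dW$, and call $S\in\mathcal H$ *admissible* if $\det S_t\ge1$. Let $\mathcal K$ be the set of symmetric positive definite matrices with determinant at least one. This set is closed and convex.

*Step 1: there is a minimizer with values in $\mathcal K$ and determinant one.* Let $S$ be admissible. Write $S=AO$ with $A$ symmetric positive definite and $O$ a rotation, and put $\kappa=(\det S)^{-1/2}\le1$. With an independent Brownian motion $\widetilde W$, define

$$
dW'=\kappa O\,dW+\sqrt{1-\kappa^2}\,d\widetilde W .
$$

By Lévy's characterization, $W'$ is a standard Brownian motion. Put $\bar A_t=\mathbb E[\kappa_tA_t\mid W'_s,\ s\le t]$. Since $\kappa A\in\mathcal K$, also $\bar A\in\mathcal K$.

For every square-integrable matrix process $T$ adapted to $W'$, the Itô isometry gives

$$
\mathbb E\Big[X^S\cdot\int T\,dW'\Big]=\mathbb E\int\langle\kappa A,T\rangle\,dt=\mathbb E\int\langle\bar A,T\rangle\,dt .
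$$

By the martingale representation theorem, $\mathbb E[X^S\mid W']=\int\bar A\,dW'$. Jensen's inequality shows that $\bar A$, regarded as a control for $W'$, costs no more than $S$. Its $\mathcal H$-norm is at most that of $\kappa S$.

The infimum in (5) may therefore be restricted to $\mathcal K$-valued processes. On this closed convex set the cost is convex and continuous. It is also coercive, because $\mathbb E\|X^S\|_1^2\ge\|S\|_{\mathcal H}^2$. So minimizers exist, and we choose one, $S$, of least norm. The construction above would reduce its norm unless $\kappa=1$ almost everywhere. Hence $\det S=1$.

*Step 2: optimality conditions.* For a $2\times2$ matrix $T$, write $T^{\rm s}=(T+T^\top)/2$, and note that $\det T\ge\det T^{\rm s}$. Thus

$$
\mathcal C=\{S'\in\mathcal H:\ (S_t^{-1}S'_t)^{\rm s}\in\mathcal K\}
$$

is a closed convex set of admissible controls that contains $S$. Since $S$ minimizes a continuous convex functional on $\mathcal C$, there is a subgradient $2P$ of $X\mapsto\mathbb E\|X\|_1^2$ at $X^S$ such that

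$$
\mathbb E\big[P\cdot(X^{S'}-X^S)\big]\ge0\qquad\text{for all }S'\in\mathcal C .
$$

Fenchel's equality for this subgradient reads

$$
\mathbb E\big[2X^S\cdot P-\|P\|_\infty^2\big]=\mathbb E\|X^S\|_1^2=2\rho. \tag{10}
$$

Represent $P=P_0+\int N\,dW$. Take $S'=ST$, where $T$ equals a fixed matrix with $T^{\rm s}\in\mathcal K$ on an arbitrary progressive set and equals $I$ elsewhere. Letting the fixed matrix range over a countable dense set, we find that almost everywhere the linear function $T\mapsto\langle S^\top N,T\rangle$ is minimized over $\{T:T^{\rm s}\in\mathcal K\}$ at $T=I$.

Near $I$, this set is defined by $\det T^{\rm s}\ge1$, and the gradient of $\det T^{\rm s}$ at $I$ is $I$. Hence $S^\top N$ is a multiple of $I$. That is,

$$
N_t=c_tS_t^{-1} \tag{11}
$$

for a scalar process $c$.

*Step 3: discretization.* Replace $(S,c)$ by $(I,0)$ wherever $|S|+|c|$ exceeds a large threshold. By dominated convergence, this changes $S$ and $cS^{-1}$ arbitrarily little in $\mathcal H$.

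The pair $(\log S,c)$ is now bounded, and $\log S$ lies in the vector space of symmetric traceless matrices. Approximate this pair in mean square by uniformly bounded step processes with time step $1/q$. The value on each step can be taken to depend only on the earlier increments of $W$ over the same steps, and to be constant on the cells of a finite rectangular partition. Exponentiating the first component gives a policy.

The exponential is Lipschitz on bounded sets, so the outcomes of these policies approximate $(X^S,P)$ in mean square. The first assertion of the lemma follows from (10).

*Step 4: bounds on $\rho$.* We have $\mathbb E\|W_1\|_1^2=2+4/\pi$. A rotation through $45^\circ$ then gives $\mathbb E\|W_1\|_\infty^2=1+2/\pi$. For the minimizer, $\mathbb E[X^S\cdot W_1]=\mathbb E\int\operatorname{tr}S\,dt\ge2$. The Hölder and Cauchy–Schwarz inequalities yield $4\le2\rho\,(1+2/\pi)$, which is the lower bound.

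The control $S=I$ gives $\rho\le1+2/\pi$. If equality held, Step 2 would apply to $S=I$, and (11) would make $N$ diagonal. The subgradient at $W_1$ is almost surely unique, and the first coordinate of $P$ is

$$
W_1^{(1)}+\operatorname{sgn}\big(W_1^{(1)}\big)\,\big|W_1^{(2)}\big| .
$$

Its integrand with respect to $dW^{(2)}$ is

$$
\mathbb E\big[\operatorname{sgn}W_1^{(1)}\mid W_t\big]\ \mathbb E\big[\operatorname{sgn}W_1^{(2)}\mid W_t\big],
$$

which is almost surely nonzero for $0<t<1$. This contradiction proves that $\rho<1+2/\pi$. □

### Proof of Lemma 4

*Step 1: kernels.* Put $F(z)=z/(2\pi|z|^2)$. Let $\Phi$ be the Green function of the torus $\mathbb R^2/(2L\mathbb Z)^2$, with $\Delta\Phi=\delta_0-1/(4n)$. On $[-L,L]^2$, the field $\nabla\Phi-F$ is $L^{-1}$ times a fixed smooth function of $z/L$.

For a node $v$, let $K_v(z)$ be the sum of $\nabla\Phi(z-v^*)$ over the four images $v^*=(\pm v_1,\pm v_2)$. In $\Omega$, the field $K_v$ has divergence $\delta_v-1/n$. By symmetry, it has zero normal component on $\partial\Omega$. The three reflected images are at torus distance at least $\max(|z-v|,\operatorname{dist}(z,\partial\Omega))$ from any $z\in\Omega$. Therefore

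$$
|K_v(z)|\le\frac C{|z-v|},\qquad|\nabla K_v(z)|\le\frac C{|z-v|^2},\qquad|K_v(z)-F(z-v)|\le\frac C{\operatorname{dist}(z,\partial\Omega)}. \tag{12}
$$

For a matrix $S$ used by the policy, define

$$
F_S(z)=SF(S^{-1}z),\qquad u_S(z)=\frac1{2\pi}\ln|S^{-1}z| .
$$

Then $\nabla u_S(z)=S^{-1}F(S^{-1}z)$. The field $F_S$ points radially and is homogeneous of degree $-1$. Its total flux is one, because $\det S=1$. Thus $F_S-F$ has zero total flux, and $F_S-F=\nabla^\perp\omega_S$ for a smooth function $\omega_S$ of the angle. Here $\nabla^\perp$ is the gradient rotated through $90^\circ$. The difference $u_S-u_I$ is also a smooth function of the angle.

*Step 2: scales and boxes.* Let $j=\lfloor(\log_2L)/q\rfloor$ and $t_k=2^{-kj}L$ for $0\le k\le q$. The *level-$k$ boxes* are the half-open squares of side $t_k$ that tile $\Omega$. These partitions are nested. For $1\le k\le q$, put

$$
a_k=\lambda t_k,\qquad b_k=t_{k-1}/\lambda .
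$$

Choose a smooth radial cutoff $\chi_k$ that is supported in $a_k\le|z|\le b_k$ and equals one on $2a_k\le|z|\le b_k/2$, with $|\nabla^i\chi_k|\le C|z|^{-i}$ for $i\le2$. Define

$$
u_{k,S}(z)=\chi_k(z)\,(u_S-u_I)(z)-\int_{|z|}^\infty\frac{\chi_k(r)}{2\pi r}\,dr .
$$

Its gradient is supported in the same annulus, and it equals $\nabla u_S$ on $2a_k\le|z|\le b_k/2$.

We assign parameters $(S_B,c_B)$ to the boxes from the top down. The box $\Omega$ receives $(S_1,c_1)$. For a level-$k$ box $B$ with centre $z_B$ and parent $B'$, set

$$
\Gamma_B=\sigma^{-1}\sum_v\xi_v\,\chi_k(z_B-v)\,F\big(S_{B'}^{-1}(z_B-v)\big).
$$

If $k<q$, the box $B$ receives the pair $(S_{k+1},c_{k+1})$, evaluated at the vectors $\Gamma$ of the boxes of levels $1,\dots,k$ that contain it.

For a node $z$ with boxes $B_0\supset\dots\supset B_q$, let $(X(z),P(z))$ be the outcome of the policy with $\Gamma_{B_k}$ in place of $G_k$.

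*Step 3: the flow and the potential.* In the following sums, $k$ runs from $1$ to $q$, the box $B$ has level $k-1$, and $v$ runs over the nodes of $B$ at distance more than $b_k$ from $\partial B$:

$$
\zeta(z)=\sum_{k,B,v}\xi_v\,(\chi_k\omega_{S_B})(z-v),\qquad
\varphi(z)=\sigma P_0\cdot z+\sum_{k,B,v}\xi_v\,c_B\,u_{k,S_B}(z-v).
$$

Each summand is smooth and supported inside its box. Let $x_e$ be the flux of the field $\sum_v\xi_vK_v+\nabla^\perp\zeta$ through the unit segment dual to $e$. The divergence theorem on the unit squares shows that $x$ is a flow for $p$.

The gradients of the new kernels satisfy the first two bounds in (12). Each quantity estimated below depends on the parameters of a bounded number of boxes, and these parameters take finitely many values. Apart from the deterministic term involving $P_0$, each quantity therefore always equals one of a bounded number of linear forms $\sum_v\alpha_v\xi_v$ with deterministic coefficients. By (2) and a union bound, it suffices to estimate $\sum_v\alpha_v^2$ for each form.

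For $x_e$, $\partial_e\varphi$, $\sigma X(z)$ and $\sigma P(z)$, where $e\ni z$, we have $|\alpha_v|\le C/(1+|z-v|)$. Hence $\sum_v\alpha_v^2=O(\lambda)$. This gives the first bound in (i) and the moment bound in (iii).

For $x_e-x_{e'}$, the nodes within distance $4(d+1)$ of $e$ contribute $O(\ln(2+d))$ to $\sum_v\alpha_v^2$. The other nodes have $|\alpha_v|\le Cd/|z-v|^2$ and contribute $O(1)$. This proves (i).

*Step 4: approximation.* Call a node $z$ *central* if $\operatorname{dist}(z,\partial B_{k-1})\ge3b_k$ for every $k$. Only $O(n/\lambda)$ nodes are not central, and by Step 3 they contribute $O(n)$ to the sum in (ii).

For a central node, consider either difference in (ii). Suppose that $4a_k\le|z-v|\le b_k/4$. Then $v$ occurs in the sums of Step 3 with $B=B_{k-1}$, the relevant values of $\chi_k$ equal one, and all other cutoffs vanish. The coefficient of $\xi_v$ thus compares values of $F_{S_B}$, or of $c_B\nabla u_{S_B}$, at points $O(t_k)$ apart, up to the last error term in (12). Hence

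$$
|\alpha_v|\le\frac{Ct_k}{|z-v|^2}+\frac C{b_1}.
$$

The squares of these coefficients sum to $O(1)$.

The remaining distances lie in $[0,4a_q]$, in $[b_1/4,2L]$, or in one of the intervals $[b_{k+1}/4,4a_k]$. On these ranges the bound $|\alpha_v|\le C/(1+|z-v|)$ gives a total of $O(\ln\lambda)$. The sum in (ii) is therefore $O(n\ln\lambda)=o(n\lambda)$.

*Step 5: limit law.* For a central node $z$, the annuli defining $\Gamma_{B_1},\dots,\Gamma_{B_q}$ are pairwise disjoint and lie in $\Omega$. Condition on the injections in the first $k-1$ annuli. This fixes $S=S_{B_{k-1}}$, and $\Gamma_{B_k}$ becomes a sum of independent centred terms of size $o(1)$.

Compare its covariance with an integral and substitute $z\mapsto Sz$, which preserves area. The covariance is

$$
\sigma^{-2}\Big(\frac{\ln(b_k/a_k)}{4\pi}\,I+O(1)\Big)\ \longrightarrow\ \frac Iq .
$$

By Lindeberg's theorem and induction on $k$, the vector $(\Gamma_{B_1},\dots,\Gamma_{B_q})$ converges in law to $(G_1,\dots,G_q)$, uniformly over central nodes. The policy is continuous almost everywhere and the fourth moments are bounded. Hence $\mathbb Ef(X(z),P(z))\to\mathbb Ef(X,P)$, uniformly over these nodes. The other nodes form a vanishing fraction.

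Finally, $(X(z),P(z))$ depends only on the injections within distance $2L/\lambda$ of $z$. The average in (iii) therefore has variance $O(\lambda^{-2})$, and Chebyshev's inequality proves (iii). □
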